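# Global convergence and sharp speed limits for normalized relaxation labeling on generic two-object constant-sum problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For asymmetric compatibilities, the convergence theory of continuous-time relaxation labeling is local and concerns strictly consistent labelings. We determine how far it can be extended for two objects without self-compatibilities, whose mutual compatibilities are positive and have a constant sum. For almost every such problem, with any number of labels, we prove that the normalized model converges to the unique consistent labeling from every strictly ambiguous start. Equivalently, Maynard Smith's version of the replicator equation solves almost every zero-sum game. The proof combines a known Liapunov function with Ax's theorem on the transcendence of exponentials, and an example shows that "almost every" cannot be dropped. For those of these problems whose consistent labeling is strictly ambiguous, we obtain sharp lower bounds. The error is of exact order $t^{-1/2}$, and both convergence and this rate survive small perturbations of the mutual compatibilities. Euler's scheme with a constant step $h\le1$ retains an error of order at least $\sqrt h$. The best order attainable in $k$ steps, each of size at most one, is $k^{-1/4}$.

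*Keywords:* Relaxation labeling processes; Replicator equations; Zero-sum games; Consistency; Lower bounds

## 1. Introduction

Relaxation labeling processes update a weighted assignment of labels to objects so as to make it agree with a table of compatibilities [1,2]. Torsello and Pelillo [3] studied two such processes in continuous time. The *standard* model is the multi-population replicator equation. The *normalized* model divides the rates of each object by its average support, and its Euler discretization with unit step is the classical scheme of Ref. [1]. They showed that both models have a Liapunov function when the compatibilities are symmetric. For arbitrary compatibilities they proved that strictly consistent labelings are local attractors. Their theorems do not distinguish the two models, and they prefer the standard one for hardware because it needs no division.

It is natural to ask whether the asymmetric result can be made global, and whether it can reach ambiguous labelings. The basic test case is a pair of objects whose compatibilities have a constant sum, that is, a zero-sum game. Here the standard model fails: its trajectories are recurrent whenever there is a strictly ambiguous consistent labeling [4,5]. Multiplicative weights in discrete time moves away from such a labeling [6]. Convergence has been obtained by adding optimism or regularization to the update [7,8].

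The normalized model for two objects goes back to Maynard Smith [9]. It is known to converge in the cyclic case with two labels, and Hofbauer and Sigmund gave a Liapunov function for zero-sum games with an interior equilibrium [4, Chapter 11]; see also Ref. [10]. This function is not strict. Its derivative vanishes on a hypersurface, and with three or more labels the hypersurface can contain periodic orbits. We know of no earlier theorem that excludes such orbits for typical games of arbitrary size.

In this paper we exclude them, and then show that the resulting convergence has definite limits. All results concern two objects with no self-compatibilities and positive mutual compatibilities.

* For almost every constant-sum problem, the normalized model converges to the consistent labeling from every strictly ambiguous start (Theorem 4.4).
* If moreover that labeling is strictly ambiguous, the error is of exact order $t^{-1/2}$. The same holds for all nearby two-object problems, constant-sum or not (Theorem 4.7).
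* On these constant-sum problems with a strictly ambiguous solution, no constant step in $(0,1]$ makes Euler's scheme converge. No sequence of such steps does better than $k^{-1/4}$, and this order is attained (Theorem 5.1).

The main difficulty is to prove that the average support cannot stay constant along a non-stationary trajectory. This resembles Saari's conjecture in celestial mechanics, and as in Moeckel's work on it [11] we examine an algebraic variety at its boundary. To handle all sizes at once, we bound the dimension of the variety from above by its boundary behavior, and from below by Ax's theorem [12].

Section 2 describes the problems and Section 3 the models. Section 4 contains the results in continuous time. Section 5 treats the discretization, and Section 6 concludes.

## 2. Consistency in constant-sum problems

Let the two objects have $m$ and $n$ labels. A labeling is a pair $p=(x,y)$ of probability vectors, and $\mathbb K$ denotes the space of labelings. A labeling is *strictly ambiguous* if all its coordinates are positive. We write $\circ$ for the componentwise product, $\mathbf 1$ for a vector of ones, and $\sigma(z)$ for the sum of the coordinates of $z$.

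A *problem* is a pair $R=(R_1,R_2)$ of matrices with positive entries. The supports and average supports are

$$q_1=R_1y,\qquad q_2=R_2x,\qquad w_1=x\cdot q_1,\qquad w_2=y\cdot q_2 .$$

A labeling is *consistent* [2] if no coordinate of $q_i$ exceeds $w_i$, for $i=1,2$. The problem is *constant-sum* if

$$R_1=\beta_1\mathbf 1\mathbf 1^T+A,\qquad R_2=\beta_2\mathbf 1\mathbf 1^T-A^T$$

for some real $m\times n$ matrix $A$ and constants $\beta_1,\beta_2$. With $u=x^TAy$ we then have $w_1=\beta_1+u$ and $w_2=\beta_2-u$. The consistent labelings are the saddle points of $u$. At all of them $u$ equals the value $v$ of the game $A$.

We call $A$, and the problem, *generic* if the entries of $A$ are algebraically independent over $\mathbb Q$. Almost every matrix is generic. Submatrices and transposes of generic matrices are generic, and no condition is placed on $\beta_1,\beta_2$ beyond positivity of $R$. We shall often use the following fact.

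**(G)** *If $A$ is generic and $N$ is a rational $r\times m$ matrix of rank $r\le n-1$, then the rows of $NA$ and $\mathbf 1^T$ are linearly independent.*

Indeed, $NA$ ranges over all $r\times n$ matrices as $A$ varies. Some maximal minor is therefore a nonzero rational polynomial in the entries of $A$. In particular, for a generic square matrix,

$$\sigma(y)=0,\quad Ay\in\mathbb C\mathbf 1\quad\Longrightarrow\quad y=0, \tag{1}$$

and likewise for $A^T$.

**Proposition 2.1.** *A generic constant-sum problem has a unique consistent labeling $p^*=(x^*,y^*)$. The sets $I,J$ of labels to which $x^*,y^*$ give positive weight have equal size. Moreover, $(Ay^*)_i<v$ for $i\notin I$ and $(A^Tx^*)_j>v$ for $j\notin J$.*

**Proof.** By strict complementarity [13], some saddle point satisfies the last two inequalities. Suppose $|I|>|J|$. Subtracting one row of $A_{IJ}$ from $|J|$ others gives a square matrix that annihilates $y^*$. This is impossible, because its determinant is a nonzero rational polynomial in the entries of $A$. By symmetry, $|I|=|J|$. Any other optimal $y$ vanishes outside $J$ and satisfies $A_{IJ}y=v\mathbf 1$, so $y=y^*$ by (1). The same argument applies to $x$. □

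## 3. The continuous-time models

Put $f_i=q_i/w_i-\mathbf 1$. The normalized model is

$$\dot x=x\circ f_1,\qquad \dot y=y\circ f_2 . \tag{2}$$

The standard model has $q_i-w_i\mathbf 1$ in place of $f_i$. Both leave the relative interior of every face of $\mathbb K$ invariant.

Let $p^*$ be a consistent labeling of a constant-sum problem. Put $w_1^*=\beta_1+v$, $w_2^*=\beta_2-v$, and

$$H(p)=w_1^*\sum_i x_i^*\log\frac{x_i^*}{x_i}+w_2^*\sum_j y_j^*\log\frac{y_j^*}{y_j}.$$

Define also

$$s=u-v,\qquad g_1=x^{*T}Ay-v\ge0,\qquad g_2=v-x^TAy^*\ge0 .$$

The next result is the computation of Hofbauer and Sigmund [4], with the boundary terms $g_i$ retained.

**Proposition 3.1.** *Along (2), wherever $H$ is finite, $\dot H=-D$, where*

$$D(p)=\frac{(\beta_1+\beta_2)\,s^2}{w_1w_2}+\frac{w_1^*}{w_1}g_1+\frac{w_2^*}{w_2}g_2\ \ge 0 .$$

**Proof.** We have $x^*\cdot f_1=(g_1-s)/w_1$ and $y^*\cdot f_2=(g_2+s)/w_2$. Substitute these into $\dot H=-w_1^*\,x^*\cdot f_1-w_2^*\,y^*\cdot f_2$. Since $w_1=w_1^*+s$ and $w_2=w_2^*-s$, we have $w_1^*w_2-w_2^*w_1=-(\beta_1+\beta_2)s$, and the formula follows. □

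If $p^*$ is strictly ambiguous, then $g_1=g_2=0$. In that case the standard model conserves the unweighted sum of the two divergences in $H$, so no other trajectory of that model converges to $p^*$. For the normalized model, Proposition 3.1 alone does not give convergence either.

**Example 3.2.** Take $\beta_1=\beta_2=2$ and

$$A=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}.$$

The barycenter is the only consistent labeling. The set $x=y$ is invariant under (2). On it $u=0$ and $\dot x=\frac12x\circ Ax$, so $x_1x_2x_3$ is conserved. Hence there are periodic orbits arbitrarily close to the barycenter.

## 4. The dynamical properties of the normalized model

### 4.1. Trajectories of constant average support

Write $A_v=A-v\mathbf 1\mathbf 1^T$. Suppose $u\equiv v$ along a trajectory of (2). Then the rescaled pair $(x/w_2^*,\,y/w_1^*)$ solves the Lotka–Volterra system

$$\dot x=x\circ My,\qquad \dot y=-y\circ M^Tx \tag{3}$$

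with $M=A_v$, and both of its coordinate sums are constant. In this subsection we study (3) on $\mathbb C^m\times\mathbb C^n$. Solutions are local and holomorphic in $t$. A coordinate that vanishes at one time vanishes identically. The form of the system is preserved by the exchange $(x,y,M)\mapsto(y,x,-M^T)$.

We use the following published facts.

* **(F1)** If an algebraic set is defined by some polynomials together with all their successive derivatives along a polynomial vector field, then each of its irreducible components is invariant under that field [14].
* **(F2)** Let $W$ be an irreducible projective variety of positive dimension. A hyperplane not containing $W$ meets it in a nonempty set whose components all have dimension $\dim W-1$ [15].
* **(F3)** The normalization $\pi:\widetilde W\to W$ is finite, surjective and birational. A nonzero rational function has an order along each prime divisor of $\widetilde W$. It defines a morphism to $\mathbb P^1$ outside a closed subset of $\widetilde W$ of codimension at least two [15].
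* **(F4)** (Ax [12].) If $\ell_1,\dots,\ell_r$, $r\ge1$, are germs of holomorphic functions of $t$ that are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(\ell_1,\dots,\ell_r,e^{\ell_1},\dots,e^{\ell_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

Since (3) is homogeneous, we regard invariant cones as subvarieties of $\mathbb P^{m+n-1}$. Every point with $x=0$ or $y=0$ is a rest point. Our first lemma restricts the way in which an invariant variety can meet these rest points.

**Lemma 4.1.** *Let $W\subset\mathbb P^{m+n-1}$ be an irreducible variety whose cone is invariant under (3), and on which no coordinate vanishes identically. Let $G\subset W\cap\{y=0\}$ be an irreducible subvariety of dimension $\dim W-1$. Then there is a vector $k$ of positive integers such that $M^Tx\in\mathbb Ck$ on $G$. Symmetrically, if $G\subset W\cap\{x=0\}$, then $My\in\mathbb Ck$ on $G$ for some such $k$.*

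**Proof.** Choose $i$ such that $x_i$ does not vanish identically on $G$, and a prime divisor $\Gamma\subset\widetilde W$ with $\pi(\Gamma)=G$. Let $k_j\ge1$ be the order of $y_j/x_i$ along $\Gamma$. For two labels $j,l$, the function

$$\psi=(y_j/x_i)^{k_l}\,(y_l/x_i)^{-k_j}$$

has order zero along $\Gamma$.

Let $z=(x,0)$, with $x_i=1$, represent a general point of $G$. By (F3), $\psi$ is a continuous map to $\mathbb P^1$ near each of the finitely many points of $\widetilde W$ above $z$. At one of them its value is finite and nonzero. Let $S$ be the set of limits of $\psi(z')$ as $z'\to z$ through points of $W$ with no zero coordinate. Then $S$ is finite and contains a finite nonzero number.

Put $c=M^Tx$ and fix a real $\tau$. The time-$\tau$ map of (3) is defined near the rest point $z$. It fixes $z$, preserves the cone over $W$, and multiplies each coordinate by a nonzero factor. As $z'\to z$, the factor of $x_i$ tends to $1$ and the factor of $y_j$ tends to $e^{-\tau c_j}$. Therefore

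$$e^{-\tau(k_lc_j-k_jc_l)}\,S\subset S\qquad\text{for all real }\tau .$$

This forces $k_lc_j=k_jc_l$. So $c\in\mathbb Ck$ at a general point of $G$, and hence on all of $G$. □

The next lemma is the core of the argument.

**Lemma 4.2.** *Let $M=A$ be generic. Every solution of (3) with $\sigma(x)\equiv\sigma(y)\equiv0$ has $x=0$ or $y=0$.*

**Proof.** Suppose not. Choose a counterexample with the fewest nonzero coordinates, and delete its zero coordinates together with the corresponding rows and columns of $A$. By the exchange symmetry we may assume $m\ge n$.

Let $Z$ be the set of points whose solutions satisfy $\sigma(x)\equiv\sigma(y)\equiv0$. It is defined by $\sigma(x)$, $\sigma(y)$ and their successive derivatives, all of which are homogeneous polynomials. By (F1), our solution lies in an invariant irreducible component of $Z$. Let $W$ be the corresponding projective variety. By minimality,

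$$\text{every point of $W$ with a zero coordinate has $x=0$ or $y=0$.} \tag{4}$$

We first prove

$$\dim W\ge m-n+1. \tag{5}$$

Let $Y\ne0$ be the linear span of the vectors $y(t)$, so that $\sigma$ vanishes on $Y$. Let $\rho$ be the dimension of the rational space

$$\Lambda=\{a\in\mathbb Q^m:\ a^TAY=0\}.$$

By (G) we have $\rho\le n-2$, since otherwise $Y=0$. Applying (G) to a basis of $\Lambda$ then gives $\dim Y\le n-1-\rho$.

The functions $\ell_i=\log x_i$ satisfy $\dot\ell=Ay$. A rational combination $a\cdot\ell$ is therefore constant exactly when $a\in\Lambda$. So $m-\rho$ of the $\ell_i$ are $\mathbb Q$-linearly independent modulo constants. By (F4), the field $\mathbb C(\ell,x)$ has transcendence degree at least $m-\rho+1$.

On the other hand, $\dot\ell=Ay$ shows that all the $\ell_i$ lie in the complex span of the constants and of $\dim Y$ fixed functions. Hence the transcendence degree of $\mathbb C(x)$ is at least

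$$(m-\rho+1)-(n-1-\rho)=m-n+2 .$$

The cone over $W$ contains the solution, so it has at least this dimension. This proves (5).

In particular $\dim W\ge1$. By (F2), $W\cap\{x_1=0\}$ has a component $G$ of dimension $\dim W-1$. By (4) and irreducibility, $G$ lies in $\{x=0\}$ or in $\{y=0\}$.

Suppose $G\subset\{x=0\}$. Lemma 4.1 gives a vector $y\neq0$ with $\sigma(y)=0$ and $Ay\in\mathbb Ck$, where $k\in\mathbb Z^m$. Since $m\ge n$, there is a rational $(n-1)\times m$ matrix $N$ of rank $n-1$ with $Nk=0$. Then $NAy=0$, and (G) gives $y=0$, a contradiction.

Suppose $G\subset\{y=0\}$. Lemma 4.1 gives $k\in\mathbb Z^n$ with $A^Tx\in\mathbb Ck$ on $G$. Choose a rational $(n-1)\times n$ matrix $N$ of rank $n-1$ with $Nk=0$. The cone over $G$ lies in the linear space

$$\{x:\ \sigma(x)=0,\ NA^Tx=0\}.$$

By (G) applied to $A^T$, this space has dimension $m-n$. Thus $\dim W=\dim G+1\le m-n$, contradicting (5). □

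We now pass from zero sums to constant sums.

**Proposition 4.3.** *Let $A$ be generic and square, and suppose that $A_v$ has positive left and right null vectors $x^*,y^*$. Every positive solution of (3) with $M=A_v$, along which $\sigma(x)$ and $\sigma(y)$ are constant, is stationary.*

**Proof.** Suppose there is a non-stationary one, with sums $a,b>0$. Consider the complex points which satisfy $b\,\sigma(x)=a\,\sigma(y)$ and along whose solutions both sums are constant. By (F1), our solution lies in an invariant irreducible component of this cone. The corresponding projective variety $W$ has positive dimension, because the solution moves while $\sigma(x)=a$.

By (F2), $W\cap\{\sigma(x)=0\}$ has a component $G$ of dimension $\dim W-1$. The solutions through points of $G$ satisfy $\sigma(x)\equiv\sigma(y)\equiv0$, so they also solve (3) with $M=A$. By Lemma 4.2, $G$ lies in $\{x=0\}$ or in $\{y=0\}$. By symmetry, assume the latter.

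Lemma 4.1 now gives $x\ne0$ with $\sigma(x)=0$ and $A_v^Tx=\kappa k$, where $k$ is a positive vector. Taking the inner product with $y^*$ yields $\kappa\,(k\cdot y^*)=0$, so $\kappa=0$. Thus $A^Tx=0$, which contradicts (1). □

### 4.2. Global convergence

**Theorem 4.4.** *For every generic constant-sum problem, the normalized model converges to the unique consistent labeling from every strictly ambiguous initial labeling.*

**Proof.** By Proposition 3.1, the trajectory stays in a compact sublevel set of $H$. By LaSalle's invariance principle, its limit set consists of trajectories on which $H$ is finite and $D=0$.

Consider one of these. The equations $g_1=g_2=0$ and Proposition 2.1 show that its coordinates outside $I$ and $J$ vanish. Its other coordinates are positive because $H$ is finite. Moreover $u\equiv v$ along it. By Proposition 4.3, applied to $A_{IJ}$, it is stationary. Hence $A_{IJ}y=v\mathbf 1$ and $A_{IJ}^Tx=v\mathbf 1$, and (1) gives $(x,y)=p^*$. □

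Example 3.2 shows that genericity cannot simply be omitted.

### 4.3. Speed of convergence and perturbed compatibilities

From now on we fix a generic constant-sum problem whose consistent labeling $p^*$ is strictly ambiguous, with $m=n\ge2$. Almost every matrix near the identity gives such a problem.

Put $d(p)=\|p-p^*\|$, and let $\varphi_t$ be the flow of (2). The notation $a\asymp b$ means that $a/b$ lies between two positive constants depending only on the problem. Pinsker's inequality bounds $H$ below by a constant multiple of $d^2$, and $H\asymp d^2$ near $p^*$. Also,

$$s=(x-x^*)^TA(y-y^*),\qquad D\asymp s^2=O(d^4). \tag{6}$$

**Lemma 4.5.** *The linearization $L$ of (2) at $p^*$ has eigenvalues $\pm\mathrm i\omega_1,\dots,\pm\mathrm i\omega_{n-1}$, with the $\omega_j$ positive and distinct. No three eigenvalues, repetitions allowed, have sum zero. In suitable complex linear coordinates centered at $p^*$, the linear flow is $z_j(t)=e^{-\mathrm i\omega_jt}z_j(0)$, and*

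$$H=\tfrac12\sum_j|z_j|^2+O(d^3),\qquad s=\tfrac12\sum_j\omega_j\operatorname{Im}z_j^2 .$$

**Proof.** Put $\xi_i=(w_1^*/x_i^*)^{1/2}(x_i-x_i^*)$ and $\eta_j=(w_2^*/y_j^*)^{1/2}(y_j-y_j^*)$. Then $H=\frac12(|\xi|^2+|\eta|^2)+O(d^3)$. The linearized equations are $\dot\xi=T\eta$, $\dot\eta=-T^T\xi$, and $s=\xi^TT\eta$, where

$$T=(w_1^*w_2^*)^{-1/2}\operatorname{diag}(\sqrt{x^*})\,A_v\operatorname{diag}(\sqrt{y^*}).$$

By (1), $T$ has rank $n-1$. The vectors $\xi$ and $\eta$ are orthogonal to its left and right null vectors $\sqrt{x^*}$ and $\sqrt{y^*}$. Let the $\omega_j$ be its nonzero singular values, and put $z_j=\xi_j+\mathrm i\eta_j$ in the singular bases. This gives the stated formulas.

It remains to exclude $\omega_i=\omega_j$ for $i\neq j$, and $\omega_i\pm\omega_j\pm\omega_k=0$. Together these conditions express the vanishing of one homogeneous symmetric polynomial in the $\omega_j^2$, with integer coefficients. Up to a common factor, the $\omega_j^2$ are the nonzero eigenvalues of $\operatorname{diag}(x^*)A_v\operatorname{diag}(y^*)A_v^T$. By Cramer's rule, $x^*$, $y^*$ and $v$ are rational functions of $A$ over $\mathbb Q$. So the conditions express the vanishing of a rational function of $A$ over $\mathbb Q$.

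This function is not identically zero. To see this, take a matrix with zero row and column sums and nonzero singular values $1,3,\dots,2n-3$. Then $x^*$ and $y^*$ are uniform, and the $\omega_j$ are proportional to distinct odd integers. The function is therefore nonzero at every generic $A$. □

**Lemma 4.6.** *The function $\Phi(p)=\int_0^1D(\varphi_tp)\,dt$ satisfies $\Phi\asymp d^4$ on all of $\mathbb K$, including its boundary.*

**Proof.** Near $p^*$, $\Phi$ equals a quartic form plus $O(d^5)$. The form is a positive multiple of

$$\int_0^1\Big(\sum_j\omega_j\operatorname{Im}\big(z_j^2e^{-2\mathrm i\omega_jt}\big)\Big)^2dt .$$

It is positive definite because the $\omega_j$ are positive and distinct. By compactness, it now suffices to prove that $\Phi(p)=0$ implies $p=p^*$.

If $\Phi(p)=0$, then $u=v$ along the whole trajectory of $p$, by analyticity. If $p$ is strictly ambiguous, $H$ is constant along this trajectory, and Theorem 4.4 gives $p=p^*$.

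Otherwise $p$ lies in the relative interior of a proper face. Theorem 4.4, applied to that face, shows that $u$ tends to the value $v'$ of a proper submatrix of $A$. So $v'=v$. By Proposition 2.1 and Cramer's rule, $v'$ is a rational function over $\mathbb Q$ of the entries of that submatrix. The rational function giving $v$ depends on every entry of $A$, since $\partial v/\partial a_{ij}=x_i^*y_j^*\ne0$. Thus $v'=v$ contradicts genericity. □

We can now determine the speed of convergence, and at the same time relax the constant-sum condition. The local step uses the classical Poincaré–Liapunov construction of a Liapunov function degree by degree.

**Theorem 4.7.** *Let $R^0$ be a generic constant-sum problem, with at least two labels per object, whose consistent labeling is strictly ambiguous. There are constants $c,C>0$ and a neighborhood of $R^0$ in the space of all problems $(R_1,R_2)$ with the following property. Each $R$ in the neighborhood has a unique consistent labeling $p_R^*$, and every trajectory of (2) from a strictly ambiguous $p(0)\ne p_R^*$ satisfies*

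$$c\,t^{-1/2}\le\|p(t)-p_R^*\|\le C\,t^{-1/2}\qquad\text{for all sufficiently large }t .$$

**Proof.** For $R$ near $R^0$, all consistent labelings are near $p^*$, and so are strictly ambiguous. They solve the linear systems $R_1y\in\mathbb R\mathbf 1$, $\sigma(y)=1$ and $R_2x\in\mathbb R\mathbf 1$, $\sigma(x)=1$. These are nonsingular by (1). Thus $p_R^*$ is unique and depends analytically on $R$.

Put $\delta=p-p_R^*$, and write the vector field as $L_R\delta+F_2(\delta)+\cdots$, with $F_2$ quadratic. Since there are no self-compatibilities, $L_R$ has the block form

$$\begin{pmatrix}0&M_1\\M_2&0\end{pmatrix}.$$

At $R^0$ the eigenvalues of the real matrix $M_1M_2$ are simple and negative, and they remain so nearby. Hence the eigenvalues of $L_R$ remain simple and purely imaginary, and no three of them have sum zero.

Let $H_2,H_3,H_4$ be the homogeneous Taylor terms of $H$ at $p^*$. Choose eigencoordinates $z_j$ of $L_R$ that depend continuously on $R$ and agree at $R^0$ with those of Lemma 4.5. Put $V_2=\frac12\sum|z_j|^2$, which is conserved by the linear flow.

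On cubic forms, the eigenvalues of the operator $V\mapsto\nabla V\cdot L_R\delta$ are sums of three eigenvalues of $L_R$, so the operator is invertible. There is therefore a unique cubic form $V_3$, continuous in $R$, with

$$\nabla V_3\cdot L_R\delta+\nabla V_2\cdot F_2=0 .$$

At $R^0$ we have $V_2=H_2$. We also have $V_3=H_3$ there, because $\dot H=O(d^4)$ by (6).

Let $V=V_2+V_3+H_4$, regarded as a function of $\delta$. Then $\dot V=O(|\delta|^4)$. The change in $V$ over one unit of time is thus $Q_R(\delta)+O(|\delta|^5)$, uniformly in $R$, where $Q_R$ is a quartic form depending continuously on $R$. At $R^0$ this form is the quartic part of $-\Phi$, which is negative definite by Lemma 4.6. It remains negative definite nearby.

Consequently, on a ball of radius independent of $R$, we have $V\asymp|\delta|^2$, and the decrease of $V$ in unit time is $\asymp V^2$. So there is a fixed neighborhood $U$ of $p^*$ such that, along any non-stationary trajectory entering $U$, the quantity $1/V$ subsequently increases in each unit of time by an amount between two positive constants. Since $|\delta|$ changes by a bounded factor in unit time, these trajectories satisfy the stated bounds.

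It remains to show that every strictly ambiguous trajectory enters $U$. We use the function $H$ of the unperturbed problem. Its derivative along the flow of $R$ is $-w_1^*\,x^*\cdot f_1-w_2^*\,y^*\cdot f_2$, with the rates $f_i$ of $R$. This expression is continuous on all of $\mathbb K$, and tends uniformly to $-D$ as $R\to R^0$. By Lemma 4.6 and continuous dependence of the flow, for $R$ close to $R^0$ the function $H$ decreases by at least a fixed positive amount during each unit of time that begins outside $U$. Since $H$ is initially finite and is non-negative, the trajectory must enter $U$. □

## 5. Discretizing the model

Euler's scheme for (2) is

$$E_h(p)=\big(x\circ(\mathbf 1+hf_1),\ y\circ(\mathbf 1+hf_2)\big),\qquad 0<h\le1 .$$

It preserves strictly ambiguous labelings, and $E_1$ is the classical relaxation operator. Torsello and Pelillo [3] showed that it inherits the attraction of strictly consistent labelings. We show that it does not inherit Theorem 4.4, and we measure the loss.

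**Theorem 5.1.** *Consider a generic constant-sum problem, with at least two labels per object, whose consistent labeling $p^*$ is strictly ambiguous. There are constants $c,C,h_0>0$ such that the following holds. Let $p_1\ne p^*$ be strictly ambiguous, and let $p_{k+1}=E_{h_k}(p_k)$.*

*(a) If $h_k=h\in(0,1]$ for all $k$, then $\liminf d(p_k)\ge c\sqrt h$. If also $h\le h_0$, then $\limsup d(p_k)\le C\sqrt h$.*

*(b) For every choice of steps $h_k\in(0,1]$, adaptive or not, $\liminf k^{1/4}d(p_k)\ge c$. For $h_k=k^{-1/2}$, we have $\limsup k^{1/4}d(p_k)\le C$.*

**Proof.** We begin with two properties of a single step.

First, $\|(f_1,f_2)\|\asymp d$ on $\mathbb K$. The upper bound holds because the rates are smooth and vanish at $p^*$. The lower bound follows from (1), from $w_1f_1=A(y-y^*)-s\mathbf 1$, and from the analogous identity for $f_2$. The coordinates of $hf_i$ range over a compact subset of $(-1,\infty)$, on which $\zeta-\log(1+\zeta)\asymp\zeta^2$. Hence, for strictly ambiguous $p$,

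$$H(E_hp)-H(p)+hD(p)\asymp h^2d(p)^2 . \tag{7}$$

Second, $E_hp=p^*$ implies $p=p^*$. Indeed, such a $p$ is strictly ambiguous. Taking the inner products of $x^*-x=h\,x\circ f_1$ and $y^*-y=h\,y\circ f_2$ with $q_1$ and $q_2$ gives

$$v-u=hw_1\sum_ix_if_1(i)^2,\qquad u-v=hw_2\sum_jy_jf_2(j)^2 .$$

Adding these equations shows that $f_1$ and $f_2$ vanish.

*Lower bounds.* Fix a small $a>0$ such that $H\asymp d^2$ on $\{H\le a\}$. By the second property and compactness, there is $a'>0$ such that $H(p)\ge a$ implies $H(E_hp)\ge a'$ for all $h\in[0,1]$. On $\{H\le a\}$, (6) and (7) give

$$H(E_hp)\ge H\,(1-C_1hH+c_1h^2), \tag{8}$$

where $H=H(p)$. We take $a$ small enough that $C_1a\le\frac12$ and $C_1^2a^2\le2c_1$.

For a constant step, put $b=\min\{a,\,c_1h/(2C_1)\}$. While $0<H\le b$, inequality (8) shows that $H$ grows by a factor of at least $1+c_1h^2/2$ per step. If $H\ge b$, its next value is at least $\min\{b/2,a'\}$. Therefore $\liminf H(p_k)\ge\min\{b/2,a'\}$, which is at least a constant multiple of $h$. This gives the lower bound in (a).

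For arbitrary steps, minimizing (8) over $h$ gives $H(E_hp)\ge H-C_1^2H^3/(4c_1)$. So in one step $H^{-2}$ either increases by at most a constant, or ends at a value of at most $(a')^{-2}$. Thus $H(p_k)^{-2}\le C_2k+O(1)$, which gives the lower bound in (b).

*Upper bounds.* Consider a block of consecutive steps, each at most $\theta$, with total length in $[1,3]$. Let it begin at $p$ and end at $p'$, and put $d=d(p)$. The vector field is smooth and vanishes at $p^*$. The usual error estimate for Euler's method therefore shows that the iterates in the block stay within $O(d)$ of $p^*$, and within $O(\theta d)$ of the exact trajectory. At such points $\nabla D=O(d^3)$, so

$$\sum_{\text{block}}h_kD(p_k)\ge\Phi(p)-O(\theta d^4).$$

For small $\theta$, Lemma 4.6 and (7) yield

$$H(p')-H(p)\le-c_3d^4+C_3\theta d^2 . \tag{9}$$

Divide the iteration into such blocks, with maximal steps $\theta_j$. For a constant step, use blocks of $\lceil1/h\rceil$ steps, so that $\theta_j=h$. For $h_k=k^{-1/2}$, use the blocks $j^2\le k<(j+1)^2$, so that $\theta_j=1/j$. Let $H^{(j)}$ be the value of $H$ at the start of block $j$.

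Once $\theta_j$ is small, (9) shows that $H^{(j)}$ decreases by a fixed amount whenever it exceeds $a/2$. It also shows that $H^{(j)}$ cannot jump from below $a/2$ to above $a$. So eventually $H^{(j)}\le a$, and then

$$H^{(j+1)}\le H^{(j)}\big(1-c_4H^{(j)}+C_4\theta_j\big).$$

Using $1/(1-\zeta)\ge1+\zeta$ for $\zeta<1$, we obtain

$$\frac1{H^{(j+1)}}\ge\frac{1-C_4\theta_j}{H^{(j)}}+c_4 .$$

If $\theta_j=h$ is small, this gives $\limsup H^{(j)}\le C_4h/c_4$. If $\theta_j=1/j$, induction shows that $1/H^{(j)}-c_4j/(1+C_4)$ is bounded below, so $\limsup jH^{(j)}\le(1+C_4)/c_4$. Within a block, $d$ grows by at most a bounded factor. Both upper bounds follow. □

## 6. Conclusions

For two objects with generic constant-sum compatibilities, the local convergence theorem of Ref. [3] has a global counterpart for the normalized model, and it covers ambiguous labelings. When the consistent labeling is strictly ambiguous, the three usual processes behave differently. The normalized model converges to it, the standard model conserves a divergence from it, and the classical scheme stays a fixed distance away. The division that distinguishes the two continuous-time models is therefore essential on these problems.

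We have also shown where the extension stops. It fails for some non-generic matrices. In the strictly ambiguous case, the error of the flow is of order $t^{-1/2}$ and no smaller, and Euler's scheme with steps of size at most one cannot improve on $k^{-1/4}$. We have not classified the exceptional matrices, and we have not treated more than two objects, where the identity of Proposition 3.1 no longer applies.
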